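# How Noise Makes Hierarchical Grammars Learnable

Claude

*Autonomous unpublished manuscript*

**Polynomial time for arbitrary rules on a regular tree, at fixed vocabulary, branching and noise level**

## Abstract

Hierarchical grammars are a standard model of compositional data. Existing accounts of how they are learned assume random or otherwise nondegenerate rules, so that simple correlations reveal synonyms. Is there always a signal to learn from? Can it be found efficiently? We show that noise in the rules is enough for both. Consider any probabilistic grammar on a known regular tree with $d$ leaves, in which each hidden symbol is replaced by a random one with positive probability. The rules may be adversarial, ambiguous and different at every node. For fixed vocabulary size, branching ratio and noise level, we learn the distribution of sentences to total variation $\varepsilon$ with $(d/\varepsilon)^{O(1)}$ samples and operations. No rank or separation condition is needed. The algorithm is a hierarchical, spectral form of word2vec. Its analysis rests on one inequality: information that creates no dependence between neighboring phrases fades geometrically on its way up the hierarchy. For the same grammars, we obtain near-optimal diffusion denoisers and a coherence length that grows at least as a power of the dataset size. Without noise, statistical-query algorithms need exponential resources.

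## 1. Introduction

A generative model shows *compositional generalization* when it produces well-formed combinations that it has never seen. Favero et al. (2025) studied this ability in diffusion models trained on the Random Hierarchy Model (RHM), a grammar with random rules. They proposed that the network groups phrases with similar contexts, as word2vec does (Mikolov et al., 2013), and repeats the operation level by level. This mechanism predicts a polynomial sample complexity, and a coherence length that grows with the amount of data. They observed such growth in text and images too.

The rules behind natural data are not drawn at random, so why should the mechanism apply to them? Learning theory suggests that it need not. Hidden tree models can encode noisy parities, and the standard efficient algorithms exclude these by a nonsingularity assumption (Mossel & Roch, 2006). Rules tuned to cancel correlations also defeat deep networks (Cagnetta et al., 2024).

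The hard parity instances, however, need hidden symbols to be transmitted almost perfectly. We show that a fixed amount of noise at each hidden node removes every such obstruction. A feature that survives many noisy levels has to be stored redundantly, and redundancy can be detected from context. The remaining features fade quickly enough to be enumerated.

**Contributions.** We consider noisy grammars on a known regular tree, and treat the vocabulary size, branching ratio and noise level as constants.

- We learn every such grammar in total variation, from unlabeled sentences, in polynomial time (Theorem 3.1). To our knowledge, this is the first guarantee of this kind beyond binary hidden symbols that needs no rank, separation or genericity condition.
- We identify a signal that is always sufficient: the joint dependence of a bounded number of neighboring phrases (Lemma 4.1).
- We derive near-optimal denoisers at all diffusion times, a power-law lower bound on the coherence length, and a self-supervised representation in which the root is linearly decodable.
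- We show that, for statistical-query algorithms, the exponent must diverge as the noise vanishes (Proposition 5.1).

Our exponent is very large, and our algorithm is not gradient descent on a neural network. The result concerns what can be learned efficiently, and from which statistics.

### 1.1 Related work

**Learning hierarchical grammars.** Level-by-level clustering goes back to Mossel (2016) and Malach & Shalev-Shwartz (2018). For the RHM, it underlies the predictions of Cagnetta et al. (2024), Cagnetta & Wyart (2024) and Favero et al. (2025). Ren et al. (2026) prove a supervised guarantee. Korchinski et al. (2026) prove that $\widetilde O(vm^3)$ sentences suffice for balanced, separated RHM grammars with $v$ symbols and $m$ rules per symbol. Parley et al. (2026) study random rules with varying trees. Where these bounds apply they are much smaller than ours, but they rely on correlations that can vanish identically in our setting.

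**Latent tree models.** Cryan et al. (2001) learn two-state models with conditionally independent children. Methods for more states assume well-conditioned transition or moment matrices (Mossel & Roch, 2006; Parikh et al., 2011; Hsu et al., 2012). Conditional queries can replace this assumption for sequence models (Liu & Moitra, 2025), whereas we use only samples. On a chain, noise makes distant tokens irrelevant, so short windows suffice. On a tree, long-range dependence survives noise (Evans et al., 2000). Mei (2024) and Wu & Cai (2026) construct networks that perform inference on latent trees.

**Ideas we borrow.** Computing word embeddings by factorizing co-occurrence statistics is well established (Levy & Goldberg, 2014). Damping of high-order terms by noise is central to Boolean analysis (Benjamini et al., 1999) and to the simulation of noisy circuits (Aharonov et al., 2023). Truncating a Taylor series at logarithmic order follows Barvinok (2016). Here an expansion in the tokens themselves would fail (Koehler & Mossel, 2022), so we expand only the part of each feature that its context cannot detect.

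## 2. Background and setup

### 2.1 Diffusion models

A forward process corrupts the tokens of a sentence $x$ independently through known channels, producing $y$. Masking, uniform replacement and Gaussian noise are examples. The reverse process is built from the denoiser $\mathbb E[x\mid y]$, with tokens encoded as one-hot vectors.

### 2.2 Noisy grammars

Take the complete $s$-ary tree of depth $L\ge1$, with $d=s^L$ leaves. Each node $a$ carries a symbol $h_a\in[v]$, and the root symbol has an arbitrary law. An internal node with symbol $h$ gives its children the tuple $w\in[v]^s$ with probability $T_a(w\mid h)$. The leaves form the sentence $x$, whose law is $\mu$.

**Assumption 2.1.** The grammar is *$\beta$-noisy* for some $\beta\in(0,1/2]$. That is,
$$T_a(w\mid h)\ge\beta\,T_a(w\mid h')\qquad\text{for all }a,w,h,h'.$$

Start from any grammar, and replace each hidden symbol by a uniform one with probability $\eta$ before expanding it. The result satisfies the assumption with $\beta=\eta/v$. We call this *replacement noise*.

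**An example.** The following secret-sharing grammar is of the kind studied by Mossel & Peres (2003). Let $s=4$, let symbols lie in $\mathbb F_5$, and expand $h$ into $(h+u,h+2u,h+3u,h+4u)$ with $u$ uniform. Add replacement noise $\eta\le1/24$.

Each child is independent of its parent. Hence parent–child transition matrices have rank one, and the token–tuple correlations used for the RHM vanish. By induction, any set of fewer than $2^L=\sqrt d$ tokens is independent of the root. Yet each tuple can correct one error. The error of recursive decoding obeys $p_{\ell+1}\le\eta+6p_\ell^2$, so the root is recovered with probability at least $1-2\eta$ at every depth.

### 2.3 Messages and blocks

Let $x_a$ be the phrase below $a$. Write $\mu_a$ for its law and $\pi_a$ for the law of $h_a$. Let $p_a(\cdot\mid h)$ be the law of the phrase generated from symbol $h$. The *message* of an internal node is the vector
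$$m_a(x_a)=\big(p_a(x_a\mid h)/\mu_a(x_a)\big)_{h\in[v]}.$$
Assumption 2.1 gives $m_a\in[\beta,1/\beta]^v$ and $\mathbb E\,m_a=\mathbf 1$.

A *block* of depth $j$ consists of a node $a$ and the $j$ levels below it. Its $B=s^j$ lowest nodes are its *inputs*, and they will always be internal nodes. The block defines multilinear maps
$$\mathcal T(u_1,\dots,u_B)_h=\mathbb E\Big[\prod_b u_b(h_b)\,\Big|\,h_a=h\Big],\qquad \mathcal N=\pi_a\cdot\mathcal T .$$
With $\nu=\bigotimes_b\mu_b$ and $m=(m_1,\dots,m_B)$, belief propagation reads
$$G:=\frac{\mu_a}{\nu}=\mathcal N(m)\in[\beta^B,\beta^{-B}],\qquad m_a=\frac{\mathcal T(m)}{G}.\tag{1}$$
The function $G$ measures the dependence between the input phrases. Let $n_b$ be its average over $x_b\sim\mu_b$, obtained by replacing $m_b$ with $\mathbf 1$. Since $\mathcal N$ has nonnegative coefficients,
$$\beta n_b\le G\le n_b/\beta.\tag{2}$$

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the $L^2(\mu)$ norm, and $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. On functions of $x_a$, the last two agree within a factor $\beta^{-B/2}$. For vector functions $f_b(x_b)$, independence gives
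$$\|\mathcal T(f_1,\dots,f_B)\|_\nu\le\sqrt v\prod_b\|f_b\|,\qquad \|\mathcal N(f_1,\dots,f_B)\|_\nu\le\prod_b\|f_b\|.\tag{3}$$
A subspace of $\mathbb R^v$ and its orthogonal projector share one symbol. Running times count real arithmetic operations, with eigendecompositions at polynomial cost.

## 3. How a noisy grammar is learned

### 3.1 Learning arbitrary rules

**Theorem 3.1.** *Fix $v,s\ge2$ and $\beta\in(0,1/2]$. There are a constant $C=C(v,s,\beta)$ and an algorithm with the following property. Let $\varepsilon,\gamma\in(0,1/2)$. Given $P=\lceil(d/\varepsilon)^C\log(1/\gamma)\rceil$ independent sentences from any $\beta$-noisy grammar on the complete $s$-ary tree, the algorithm runs in time polynomial in $P$. With probability at least $1-\gamma$, it returns:*

*(a) A distribution $\hat\mu$ with $\mathrm{TV}(\hat\mu,\mu)\le\varepsilon$. One can sample exactly from $\hat\mu$, and from its posterior given a tokenwise corrupted sentence, in expected time $(d/\varepsilon)^C$.*

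*(b) A feature map $g$, computable in time $(d/\varepsilon)^C$, such that $\|\mathbb P[h_{\rm root}=\cdot\mid x]-Ag(x)\|\le\varepsilon$ for some matrix $A$.*

**Denoising.** The joint laws of $(x,y)$ under $\mu$ and $\hat\mu$ are $\varepsilon$-close, and so are the laws of $y$. The triangle inequality gives
$$\mathbb E_y\,\mathrm{TV}\big(\mu(\cdot\mid y),\hat\mu(\cdot\mid y)\big)\le2\varepsilon,$$
where the learned posterior is arbitrary if $y$ is impossible under $\hat\mu$. Averaging posterior samples therefore approximates the optimal denoiser at every diffusion time.

**Coherence length.** Each subtree is itself a $\beta$-noisy grammar. Apply the theorem to all subtrees of a given height, with failure probability $\gamma/d$ each. Then $P$ sentences suffice to learn every aligned phrase of length up to order $\varepsilon\,(P/\log(d/\gamma))^{1/C}$ to total variation $\varepsilon$. This learner thus achieves a growing coherence length, as Favero et al. predict for diffusion models, whatever the rules are.

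### 3.2 The algorithm

The algorithm uses a depth $j$, a larger depth $j'$ divisible by $j$, a mesh $\omega$ and a threshold $p_0$. These, and the constants $C_0,C_3$ below, depend only on $(v,s,\beta)$ and are fixed in Section 4. Put
$$B=s^j,\quad \delta=(\varepsilon/d)^{C_0},\quad \zeta=\delta^{2B+2},\quad K=\lceil\log_2(1/\delta)\rceil,\quad \Lambda=\delta^{-C_3}.$$

Choose $\ell_0\in\{1,\dots,j\}$ congruent to $L$ modulo $j$. Nodes at height $\ell_0+ij$ form *stage $i$*, and only these nodes are processed. Each receives a feature vector $g_a(x_a)$ and a list $\mathcal A_a$ of boundedly many functions, called *atoms*. Every estimate uses fresh sentences. There are two subroutines.

**Whiten.** Given a list of functions of $x_a$, set all of them to zero wherever one exceeds $\Lambda^2/\delta$ in absolute value. Call the resulting vector $\psi$. Let $\lambda=\delta^2/\Lambda^2$, and estimate $\mathbb E\,\psi\psi^\top$ to operator error $\zeta\lambda$. For each eigenvalue $\sigma\ge\lambda$ of the estimate, with unit eigenvector $u$, return the function $\sigma^{-1/2}u\cdot\psi$. The true Gram matrix of the returned functions is within $\zeta$ of the identity.

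**Embed.** Given a block, estimate the co-occurrence tensor $Z=\mathbb E_\mu\bigotimes_b g_b$ of its inputs by $\hat Z$, with $|\hat Z-Z|\le\zeta$. Set $G^\circ=\langle\hat Z,\bigotimes_b g_b\rangle$. For each input $b$, view $\hat Z$ as a matrix whose rows index the coordinates of $g_b$. The *embedding* $\phi_b$ consists of the coordinates of $g_b$ along the top $v$ left singular vectors, or along all of them if there are fewer.

At stage $0$, the atoms are the indicators of all phrases $x_a$, and $g_a$ is their whitening. A node $a$ of a later stage is processed in three steps.

1. **Embed phrases by their context.** Run Embed on the block of depth $j$ below $a$, and add the coordinates of $\phi_b$ to $\mathcal A_b$. Let "clip" denote truncation to $[\beta^B,\beta^{-B}]$. Obtain $\hat n_b$ by replacing $g_b$ in $G^\circ$ with a $\zeta$-accurate estimate of its mean, and clipping. Set
$$\hat G_a=\max\{\operatorname{clip}G^\circ,\ \beta\hat n_1,\dots,\beta\hat n_B\}.$$

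2. **Form synonym classes.** Run Embed on the block of depth $j'$ below $a$. For each of its inputs, let $z_b$ be the embedding rounded to a grid of mesh $\omega$, or $\bot$ if its norm exceeds $1/\omega$. Classify $x_a$ by the tuple $z=(z_b)$. If the stage of $a$ is below $j'/j$, let each phrase be its own class instead. In either case, estimate the class probabilities to accuracy $p_0$, and merge classes estimated below $2p_0$ into the most frequent one. The class indicators are atoms of $a$.

3. **Enumerate short products.** For the $B$ inputs of Step 1 and $0\le k\le K$, define
$$\mathcal M_b^k=\mathcal A_b\cup\mathcal F_b^{k-1},\qquad 
\mathcal F_a^k=\Big\{\hat G_a^{-1}\prod_b f_b\ :\ f_b\in\mathcal M_b^{k_b},\ \sum_b k_b=k\Big\}.$$
Here $\mathcal F_b^{k}$ is empty if $k<0$ or $b$ has stage $0$. Let $g_a$ be the whitening of $\bigcup_{k\le K}\mathcal F_a^k$.

Finally, let $\hat\mu_b$ be the empirical law of each stage-$0$ phrase, with $\ell_1$ error at most $\delta$. The outputs are $g=g_{\rm root}$ and
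$$\hat\mu(x)\ \propto\prod_{a\text{ of stage}\ge1}\hat G_a(x_a)\prod_{b\text{ of stage }0}\hat\mu_b(x_b).\tag{4}$$

Steps 1 and 2 are a hierarchical word2vec. Step 3 retains features that no context has revealed yet, but that may matter higher up.

## 4. Theoretical analysis

We show that the span of $g_a$ nearly contains the true message at every stage. Embeddings capture the visible part of the message accurately, and synonym classes capture the rest up to a small constant. The remainder contracts, so products of logarithmic order account for it.

Throughout, we assume that all estimates have their prescribed accuracy. The letter $C$ denotes constants that depend only on $(v,s,\beta)$ and on constants already chosen.

### 4.1 What creates no dependence is forgotten

**Lemma 4.1.** *In a $\beta$-noisy block of any depth $j$, let $X_1,\dots,X_B$ be independent bounded random vectors with nonnegative entries. Put $Y=\mathcal T(X)$ and $N=\mathcal N(X)$. For every symbol $h$,*
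$$\operatorname{Var}Y_h\le\beta^{-2}\Big[(1-\beta)^{j-1}(\mathbb EN)^2+2^B\operatorname{Var}N\Big].\tag{5}$$

*Proof.* Let $Y_c$ be the vector obtained by propagating the inputs up to node $c$, and let $y_c=\mathbb EY_c$. We run the recursion for second moments, inflating the covariance by a factor $\tau$ at each node.

At an input, set $\Sigma_b=\mathbb E X_bX_b^\top$. At any other node $c$, with children $c_1,\dots,c_s$, view $T_c$ as a $v\times v^s$ matrix and set
$$S_c=T_c\Big(\bigotimes_i\Sigma_{c_i}\Big)T_c^\top,\qquad D_c=S_c-y_cy_c^\top,\qquad \Sigma_c=y_cy_c^\top+\tau D_c.$$
For $\tau=1$, independence gives $D_c=\operatorname{Cov}Y_c$. Expanding the tensor products shows inductively that $D_c$ is a polynomial in $\tau$ with positive semidefinite coefficients. At the top node $a$, all its degrees lie between $j-1$ and $B$. Indeed, each term gains one factor $\tau$ at every intermediate node of some nonempty union of paths from inputs to $a$.

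Now take $\tau=1/(1-\beta)\le2$. We claim that every $\Sigma_c$ has nonnegative entries. This holds at the inputs. If it holds at the children of $c$, then Assumption 2.1 and $D_c\succeq0$ give
$$S_c(h,h')\ge\beta\max\{S_c(h,h),S_c(h',h')\}\ge\beta\,y_c(h)\,y_c(h').$$
Hence $D_c(h,h')\ge-(1-\beta)\,y_c(h)\,y_c(h')$, which proves the claim at $c$.

By the claim and Assumption 2.1, every entry of $S_a$ is at least $\beta^2S_a(h,h)$. Therefore
$$\tau^{j-1}\operatorname{Var}Y_h\le S_a(h,h)\le\beta^{-2}\pi_a^\top S_a\pi_a\le\beta^{-2}\big[(\mathbb EN)^2+\tau^B\operatorname{Var}N\big].\qquad\square$$

From now on, fix $j$ so that
$$v\beta^{-8}(1-\beta)^{j-1}\le2^{-8}.\tag{6}$$

### 4.2 Embeddings and synonym classes

Let $\tilde m_b$ be the coordinatewise orthogonal projection of $m_b$ onto the span of $g_b$. Call $b$ *resolved to accuracy $\rho$* if $\|m_b-\tilde m_b\|\le\rho$.

Let $\Phi_b$ be the orthogonal projection onto the span of $\phi_b$, and let $\Pi_b$ be conditional expectation given the synonym class of $x_b$. Both act coordinatewise, so they commute with constant matrices. We write $\mathcal N(u_I,m_{I^c})$ for $\mathcal N$ evaluated at $u_b$ for $b\in I$ and at $m_b$ otherwise.

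**Lemma 4.2 (proved in Appendix A).** *Let $\delta$ be sufficiently small, and let the inputs of Step 1 be resolved to accuracy $\rho\in[\delta,1]$. Then $\|\hat G_a-G\|_\nu\le C\rho$ and $\|\hat n_b-n_b\|_\nu\le C\rho$. Moreover, there are subspaces $H_b\subseteq\mathbb R^v$ such that*
$$\|(1-\Phi_b)(1-H_b)m_b\|\le C\rho,\tag{7}$$
$$\|\mathcal N(u_I,m_{I^c})\|_\nu\le C\rho\quad\text{for all }I\neq\emptyset\text{ and }u_b\in H_b\text{ with }|u_b|\le1.\tag{8}$$

We call $H_b$ the *hidden* directions. By (8) they barely affect the dependence between phrases, and by (7) the embedding captures all other directions. The algorithm does not need to know them.

**Lemma 4.3 (proved in Appendix B).** *For every $\theta\in(0,1)$, there are $j',\omega,p_0,\rho_0$, depending only on $(v,s,\beta,\theta)$, with the following property. Suppose that $\delta\le\rho_0$ and that all processed nodes below $a$ are resolved to accuracy $\rho_0$. Then each class of Step 2 has probability at least $p_0$, and $\|m_a-\Pi_am_a\|\le\theta$.*

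### 4.3 Hidden remainders contract

**Lemma 4.4 (proved in Appendix C).** *There is $C_1=C_1(v,s,\beta)\ge1$ with the following property for blocks of depth $j$. Let $r,\theta\in(0,1)$. Suppose that $\|\hat G_a-G\|_\nu$, $\|\hat n_b-n_b\|_\nu$, $\|m_b-\Pi_bm_b\|$ and the left side of (8) are all at most $\theta$. Let $\Delta_b$ and $R_b$ be $\mathbb C^v$-valued functions of $x_b$ with*
$$\|\Delta_b\|\le2\theta,\qquad \|R_b\|\le r,\qquad H_bR_b=R_b,\qquad \Pi_bR_b=0.$$
*Then*
$$\big\|\mathcal T(m+\Delta+R)/\hat G_a-m_a\big\|\le r/16+C_1(\sqrt\theta+r^2).\tag{9}$$

Fix $r=1/(16C_1)$ and $\theta=(r/(16C_1))^2$. Then both $\theta$ and the right side of (9) are at most $r/4$. With this $\theta$, fix $j',\omega,p_0,\rho_0$ by Lemma 4.3.

### 4.4 Short products contain the messages

**Proposition 4.5.** *There are constants $C_2,C_3$ such that, for $C_0$ sufficiently large, every node of stage $i$ is resolved to accuracy $\varepsilon_i=C_2^{i+1}\delta$.*

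*Proof.* There are at most $\log_sd$ stages. Once $C_2$ is fixed, a large $C_0$ therefore makes all the $\varepsilon_i$ smaller than any prescribed constant.

We define polynomials in a complex variable $t$, whose coefficients are vector-valued functions. At stage $0$, put $M_b(t)=m_b$. At later stages, put
$$F_a(t)=\mathcal T\big(M_1(t),\dots,M_B(t)\big)/\hat G_a,$$
$$M_b(t)=\Phi_b(1-H_b)m_b+\Pi_bH_bm_b+R_b(t),\qquad R_b(t)=t\,(1-\Pi_b)H_bF_b(t).$$
Here $\Phi_b$ and $H_b$ come from Step 1 at the node of which $b$ is an input. The power of $t$ counts how many hidden remainders have been expanded.

Together with the proposition, we prove by induction that each node of stage $i\ge1$ satisfies
$$\sup_{|t|\le2}\|F_a(t)-m_a\|\le r/4,\qquad \|F_a(1)-m_a\|\le\varepsilon_i.\tag{10}$$
At stage $0$, the message is a bounded combination of atoms, and the whitening estimate below gives accuracy $C\delta$. Now let $a$ have stage $i+1$.

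**Boundedness on a disc.** If the inputs have stage at least $1$, then for $|t|\le2$, Lemma 4.3 and (10) give
$$\|R_b(t)\|\le2(\theta+r/4)\le r.$$
Write $M_b=m_b+\Delta_b+R_b$, where
$$\Delta_b=-(1-\Phi_b)(1-H_b)m_b-(1-\Pi_b)H_bm_b.$$
By (7) and Lemma 4.3, $\|\Delta_b\|\le C\varepsilon_i+\theta\le2\theta$. For stage-$0$ inputs, take $\Pi_b$ to be the identity and $\Delta_b=R_b=0$. In both cases, Lemmas 4.2 and 4.4 give the first part of (10).

**Accuracy at $t=1$.** For inputs of stage at least $1$,
$$M_b(1)-m_b=-(1-\Phi_b)(1-H_b)m_b+(1-\Pi_b)H_b\big(F_b(1)-m_b\big).$$
This has norm at most $C\varepsilon_i$, and at stage $0$ the difference vanishes. Since $\mathcal T(m)$ is bounded, (1), (3) and Lemma 4.2 give $\|F_a(1)-m_a\|\le C\varepsilon_i$.

Write $F_a(t)=\sum_kF_{a,k}t^k$. Cauchy's estimate on $|t|=2$ gives $\|F_{a,k}\|\le C2^{-k}$. Consequently,
$$\Big\|m_a-\sum_{k\le K}F_{a,k}\Big\|\le C\varepsilon_i.\tag{11}$$

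**Size of the representation.** Define the weight of a combination $\sum_fc_ff$, with $c_f\in\mathbb R^v$, as $\sum_f|c_f|$. The constant term of $M_b$ is a combination of atoms with weight at most $C$, because $m_b$ is bounded and $\phi_b$ is nearly orthonormal. For $k\ge1$, its coefficient of $t^k$ is zero at stage $0$, and otherwise equals
$$H_bF_{b,k-1}-\Pi_bH_bF_{b,k-1}.$$
The second term is a combination of class indicators with weight at most $C$, because $\|F_{b,k-1}\|\le C$ and each class has probability at least $p_0$. By multilinearity and induction, the coefficient of $t^k$ in $M_b$ is a combination of $\mathcal M_b^k$, and $F_{a,k}$ is a combination of $\mathcal F_a^k$.

Let $\kappa_b(k)$ be the largest of three quantities: the size of $\mathcal M_b^k$, the largest norm of one of its elements, and the weight of this combination. The corresponding three quantities for $\mathcal F_a^k$ are at most
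$$C\sum_{k_1+\dots+k_B=k}\ \prod_b\kappa_b(k_b).$$
Thus, for a fixed constant $C'\ge1$, a node $b$ with inputs $c$ satisfies
$$\kappa_b(k)\le C'+C'\sum_{k_1+\dots+k_B=k-1}\ \prod_c\kappa_c(k_c),$$
and $\kappa_b(k)\le C'$ at stage $0$. With $q=(4C')^{-B}$, induction on the stage gives $\sum_k\kappa_b(k)q^k\le4C'$.

The number of functions in $\bigcup_{k\le K}\mathcal F_a^k$, their norms, and the weight of the sum in (11) are therefore at most $Cq^{-K}$. Choose $C_3$ so that this is at most $\Lambda$.

**Whitening.** By Chebyshev's inequality, the functions are set to zero with probability at most $\Lambda\cdot\Lambda^2/(\Lambda^2/\delta)^2\le\delta^2$. Since $m_a$ is bounded, (11) yields $\|m_a-A\psi\|\le C\varepsilon_i$ for a matrix with $|A|\le\Lambda$. On the discarded eigenspace, $\mathbb E\,\psi\psi^\top$ is at most $2\lambda$. Discarding it changes $A\psi$ by at most $\Lambda\sqrt{2\lambda}=\sqrt2\,\delta$.

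So $a$ is resolved to accuracy $C\varepsilon_i$. None of the constants above depends on $C_2$, so a large $C_2$ closes the induction. $\square$

### 4.5 Proof of Theorem 3.1

**Cost.** Each node uses $\delta^{-O(1)}$ functions, and every quantity whose mean is estimated is bounded by $\delta^{-O(1)}$. By Hoeffding's inequality and a union bound, $\delta^{-O(1)}\log(1/\gamma)$ sentences give all the prescribed accuracies with probability $1-\gamma$. All the functions can be evaluated on a sentence in polynomial time, from the bottom up.

**Features.** We have $\mathbb P[h_{\rm root}=h\mid x]=\pi_{\rm root}(h)\,m_{\rm root}(x)_h$. Part (b) follows from Proposition 4.5.

**Total variation.** The distribution (4) is obtained from the recursion $\hat\mu_a\propto\hat G_a\bigotimes_b\hat\mu_b$. Normalization at most doubles the $\ell_1$ distance to a probability distribution. Hence, for inputs of stage $i$,
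$$\|\hat\mu_a-\mu_a\|_1\le C\varepsilon_i+2\beta^{-B}\sum_b\|\hat\mu_b-\mu_b\|_1.$$
At the root the error is at most $C^L\delta=d^{O(1)}\delta$. This is below $\varepsilon$ for large $C_0$.

**Sampling.** To sample $\hat\mu_a$, draw its input phrases independently and recursively. Accept with probability $\beta^B\hat G_a\in[\beta^{2B},1]$, and otherwise repeat. The expected number of calls is at most $C^L=d^{O(1)}$. A tokenwise likelihood only reweights the stage-$0$ factors of (4), so the same procedure samples posteriors. $\square$

## 5. Weak noise

The algorithm accesses the data only through averages, so it is a statistical-query algorithm (Kearns, 1998). Such an algorithm requests the means of $[-1,1]$-valued functions, each up to a given tolerance. The parity construction of Mossel & Roch (2006) adapts to show that these algorithms need the noise.

**Proposition 5.1.** *Let $v=s=2$, $d=2^L\ge4$, $\eta\in[0,1/2]$ and $\varepsilon=(1-\eta)^d/5$. Suppose that a deterministic statistical-query algorithm with tolerance $2^{-d/3}$ learns every grammar with replacement noise $\eta$ to total variation $\varepsilon$. Then it makes at least $2^{d/3}/2$ queries.*

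*Proof.* Use the symbols $\pm1$, and give the root the symbol $+1$. For a nonempty set $I$ of leaves, call a node active if its subtree meets $I$. An active node draws its children uniformly, subject to the product of its active children being its own symbol after noise. An inactive node draws them uniformly. By induction,
$$\mu_I(x)=2^{-d}\Big(1+(1-\eta)^{k_I}\prod_{i\in I}x_i\Big),$$
where $k_I<d$ counts the active internal nodes. Distinct sets give laws at distance at least $(1-\eta)^d/2>2\varepsilon$.

Answer every query by its mean under the uniform law. By Parseval's identity, each answer excludes at most $2^{2d/3}$ sets. After fewer than $2^{d/3}/2$ queries, at least two sets remain, and no output is correct for both. $\square$

For $\eta\le1/d$, the cost is exponential at constant accuracy. For fixed $\eta>0$, it is at least $\frac12(5\varepsilon)^{-1/(6\eta)}$. The exponent of any such algorithm must therefore grow at least like $1/\eta$.

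## 6. Conclusions

On a known regular tree with bounded vocabulary and branching, a fixed amount of noise makes every grammar learnable in polynomial time. The principle of building latent variables from context thus holds well beyond random rules, after two amendments. Contexts must consist of several phrases taken jointly. Features that no context has yet revealed must be carried along, and noise ensures that polynomially many of them suffice.

Three questions remain open. Our exponent is far larger than the lower bound of Section 5. We have not treated unknown or varying parse trees. We also do not know whether gradient descent on a denoising loss finds the signal that Lemma 4.1 guarantees.

## Impact statement

This work is theoretical, and we foresee no direct societal consequences.

## References

- Aharonov, Gao, Landau, Liu & Vazirani (2023). A polynomial-time classical algorithm for noisy random circuit sampling. *STOC*.
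- Barvinok (2016). *Combinatorics and Complexity of Partition Functions*. Springer.
- Benjamini, Kalai & Schramm (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS*.
- Cagnetta, Petrini, Tomasini, Favero & Wyart (2024). How deep neural networks learn compositional data: the Random Hierarchy Model. *Phys. Rev. X*.
- Cagnetta & Wyart (2024). Towards a theory of how the structure of language is acquired by deep neural networks. *NeurIPS*.
- Cryan, Goldberg & Goldberg (2001). Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM J. Comput.*
- Evans, Kenyon, Peres & Schulman (2000). Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*
- Favero, Sclocchi, Cagnetta, Frossard & Wyart (2025). How compositional generalization and creativity improve as diffusion models are trained. *ICML*; arXiv:2502.12089.
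- Hsu, Kakade & Zhang (2012). A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.*
- Kearns (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM*.
- Koehler & Mossel (2022). Reconstruction on trees and low-degree polynomials. *NeurIPS*.
- Korchinski, Favero & Wyart (2026). Learn from your own latents and not from tokens: a sample-complexity theory. arXiv:2605.27734.
- Levy & Goldberg (2014). Neural word embedding as implicit matrix factorization. *NeurIPS*.
- Liu & Moitra (2025). Model stealing for any low-rank language model. *STOC*.
- Malach & Shalev-Shwartz (2018). A provably correct algorithm for deep learning that actually works. arXiv preprint.
- Mei (2024). U-Nets as belief propagation. arXiv preprint.
- Mikolov, Sutskever, Chen, Corrado & Dean (2013). Distributed representations of words and phrases and their compositionality. *NeurIPS*.
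- Mossel (2016). Deep learning and hierarchal generative models. arXiv preprint.
- Mossel & Peres (2003). Information flow on trees. *Ann. Appl. Probab.*
- Mossel & Roch (2006). Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*
- Parikh, Song & Xing (2011). A spectral algorithm for latent tree graphical models. *ICML*.
- Parley, Cagnetta & Wyart (2026). Deep networks learn to parse uniform-depth context-free languages from local statistics. arXiv:2602.06065.
- Ren, Dandi, Krzakala & Lee (2026). Provable learning of Random Hierarchy Models and hierarchical shallow-to-deep chaining. arXiv:2601.19756.
- Wu & Cai (2026). Transformer-based masked diffusion models provably learn distributions with latent structure. arXiv:2610.12544.

# Supplementary Material

## A. Visible and hidden directions

**Accuracy of Embed.** Consider a block of any fixed depth whose inputs are resolved to accuracy $\rho\le1$, with $\zeta$ sufficiently small. Constants in this paragraph may depend on the depth. The function $\tilde G=\mathcal N(\tilde m)$ is the orthogonal projection of $G$, in $L^2(\nu)$, onto the span of $\bigotimes_bg_b$. We claim that
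$$\|G-\tilde G\|_\nu\le C\rho,\qquad \|G^\circ-\tilde G\|_\nu\le C\zeta,\qquad \|(1-\Phi_b)\tilde G\|_\nu\le C\zeta,\tag{12}$$
where $\Phi_b$ acts on the variable $x_b$.

The first bound follows from (3). For the others, write $\tilde G=\langle\tilde Z,\bigotimes_bg_b\rangle$, and let $\Gamma_b$ be the Gram matrix of $g_b$. Then
$$Z=\mathbb E_\nu\Big[G\bigotimes_bg_b\Big]=\Big(\bigotimes_b\Gamma_b\Big)\tilde Z.$$
Each $\Gamma_b$ is within $\zeta$ of the identity, and $|\tilde Z|\le C$. Hence $|\hat Z-\tilde Z|\le C\zeta$, which gives the second bound.

The matrix view of $\tilde Z$ at $b$ has rank at most $v$, because $\tilde m_b$ has $v$ coordinates. Let $Q_b$ project onto the singular vectors retained by Embed. The Eckart–Young theorem gives $|(1-Q_b)\hat Z|\le|\hat Z-\tilde Z|$. So $|(1-Q_b)\tilde Z|\le C\zeta$, which gives the third bound.

**Proof of Lemma 4.2.** Averaging $G^\circ-G$ over $x_b$ does not increase its norm. Using the estimated mean of $g_b$ adds an error $C\zeta$, and clipping can only reduce the error. This bounds $\|\hat n_b-n_b\|_\nu$. By (2), $G=\max\{G,\beta n_1,\dots,\beta n_B\}$, so the bound on $\hat G_a$ follows as well.

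Let $W_b$ be the span of the eigenvectors of $E_b=\mathbb E\,\tilde m_b\tilde m_b^\top$ with eigenvalue at least $\delta^4$. Then
$$\|(1-W_b)\tilde m_b\|\le\sqrt v\,\delta^2,\qquad \|m_b-W_b\tilde m_b\|\le C\rho.\tag{13}$$
For a unit vector $w\in W_b$, put $f_w=w^\top E_b^{+}\tilde m_b$, where $E_b^+$ is the pseudoinverse. Then $\mathbb E[f_w\tilde m_b]=w$ and $\|f_w\|\le\delta^{-2}$.

Restrict $\mathcal N$ to $\prod_cW_c$, and view the restriction as a linear map $N_b:W_b\to\bigotimes_{c\ne b}W_c$. Define $H_b\subseteq W_b$ as the span of the eigenvectors of $N_b^\top N_b$ with eigenvalue below $\delta^2$.

Choose an orthonormal basis of each $W_c$. For basis vectors $w_c$ with $c\neq b$, integrate $(1-\Phi_b)\tilde G$ against $\prod_{c\ne b}f_{w_c}$. By (12),
$$\big\|(1-\Phi_b)\,\mathcal N\big(\tilde m_b,(w_c)_{c\ne b}\big)\big\|\le C\zeta\,\delta^{-2(B-1)}\le C\delta^2.$$
There are at most $v^{B-1}$ such choices. With the first bound in (13), this gives $\|(1-\Phi_b)N_bW_b\tilde m_b\|\le C\delta^2$.

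Every $u\in W_b$ satisfies $|N_bu|\ge\delta\,|(1-H_b)u|$. Applying this pointwise to $u=(1-\Phi_b)W_b\tilde m_b$ gives
$$\|(1-\Phi_b)(1-H_b)W_b\tilde m_b\|\le C\delta.$$
Together with (13), this proves (7).

For (8), replace each $m_c$ with $c\notin I$ by $W_c\tilde m_c$, at total cost $C\rho$. Every argument now lies in its subspace $W_c$, and $|N_bu_b|\le\delta$ for any $b\in I$. The resulting norm is at most $C\delta$. $\square$

## B. Synonym classes

**Proof of Lemma 4.3.** Consider the block of depth $j'$, with $B'=s^{j'}$ inputs, and first the classes before merging. Put
$$Y=\mathcal T(m),\qquad \bar Y=\mathbb E_\nu[Y\mid z],\qquad \bar G=\mathbb E_\nu[G\mid z].$$
Then $\bar m=\bar Y/\bar G=\mathbb E_\mu[m_a\mid z]$ has entries in $[\beta,1/\beta]$. For each symbol $h$,
$$\mathbb E_\mu(m_{a,h}-\bar m_h)^2\le\beta^{-1}\mathbb E_\nu|Y_h-\bar m_hG|\le\beta^{-1}\mathbb E_\nu|Y_h-\bar Y_h|+\beta^{-2}\|G-\bar G\|_\nu.$$
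Under $\nu$, the inputs remain independent given $z$. Apply Lemma 4.1 conditionally, take square roots and average, using $\mathbb E_\nu\bar G=1$. Since $2^{B'/2}+1\le2^{B'}$, we obtain
$$\|m_a-\bar m\|^2\le v\beta^{-2}\Big[(1-\beta)^{(j'-1)/2}+2^{B'}\|G-\bar G\|_\nu\Big].\tag{14}$$
Choose $j'$, divisible by $j$, so that the first term contributes at most $\theta^2/3$. Constants below may depend on $j'$, but not on $\omega$, $p_0$ or $\rho_0$.

By (12), $G$ is within $C\rho_0$ of $\Phi_1\cdots\Phi_{B'}\tilde G$. This function is a multilinear form in the embeddings, and its coefficients are bounded because the embeddings are nearly orthonormal. Rounding the embeddings changes it by at most $C\omega$ in $L^2(\nu)$.

By Chebyshev's inequality, some $z_b$ equals $\bot$ with probability at most $2vB'\omega^2$. Set the rounded form to zero on that event. The result is a function of $z$. Since $G$ is bounded, it is within $C(\rho_0+\omega)$ of $G$. Hence $\|G-\bar G\|_\nu\le C(\rho_0+\omega)$. Choose $\rho_0$ and $\omega$ so that the second term of (14) contributes at most $\theta^2/3$.

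At stages below $j'/j$, the classes determine the phrase, so $\bar m=m_a$. In both cases the number of classes is at most a constant $n_{\rm cl}$.

Take $p_0\le1/(2n_{\rm cl})$. After merging, every class has probability at least $p_0$, and the absorbed classes have total probability at most $3n_{\rm cl}p_0$. Giving them the value of $\bar m$ on the absorbing class increases the squared error by at most $3n_{\rm cl}p_0v\beta^{-2}$. Choose $p_0$ so that this is at most $\theta^2/3$. Since $\Pi_a m_a$ is the best approximation of $m_a$ by a function of the class, the lemma follows. $\square$

## C. Contraction

**Proof of Lemma 4.4.** Constants here depend only on $(v,s,\beta)$ and the depth $j$ fixed in (6). Expand $\mathcal T(m+\Delta+R)/\hat G_a$ by multilinearity.

The term $\mathcal T(m)/\hat G_a$ is within $C\theta$ of $m_a$. By (3), the terms containing some $\Delta_b$ total at most $C\theta$, and those containing at least two factors $R_b$ total at most $Cr^2$. What remains is $\sum_bJ_bR_b/\hat G_a$. Here $J_b$ is the bounded matrix defined by
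$$J_bu=\mathcal T(m_1,\dots,m_{b-1},u,m_{b+1},\dots,m_B),$$
which does not depend on $x_b$. The squared norm of the remaining term is
$$\sum_{b,c}\mathbb E_\nu\Big[\frac{G}{\hat G_a^2}\,R_b^*J_b^\top J_cR_c\Big].\tag{15}$$

**Terms with $b\ne c$.** By independence, $|R_b||R_c|$ has $L^2(\nu)$ norm at most $r^2$. By Cauchy–Schwarz, replacing $G/\hat G_a^2$ with $1/G$ therefore costs at most $C\theta r^2$.

The matrix $J_b^\top J_c/G$ is a $C$-Lipschitz function of $m\in[\beta,1/\beta]^{vB}$. Replacing $m_b$ with $\Pi_bm_b$ inside it costs at most another $C\theta r^2$. After this replacement, the matrix depends on $x_b$ only through its class. Integrating over $x_b$ then gives zero, because $\Pi_bR_b=0$.

**Terms with $b=c$.** By (2) and $\hat G_a\ge\beta\hat n_b$,
$$G/\hat G_a^2\le\beta^{-3}\,n_b/\hat n_b^2.$$
The we$n_b/\hat n_b^2$ does not depend on $x_b$, and it is within $C\theta$ of $1/n_b$ in $L^1(\nu)$.

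Let $u_b$ maximize $\mathbb E_\nu[|J_bu|^2/n_b]$ over $u\in H_b$ with $|u|\le1$. This quadratic form is real, so its maximum over complex vectors is the same. Integrate over the variables other than $x_b$ first, and then use (2) again. The $b$-th diagonal term is at most
$$r^2\Big(\beta^{-4}\,\mathbb E_\nu\big[|J_bu_b|^2/G\big]+C\theta\Big).\tag{16}$$

Fix $x_a$, and let $\xi_1,\dots,\xi_B$ be independent uniform signs. The vectors $X_b=m_b+\beta\xi_bu_b$ have nonnegative entries, so Lemma 4.1 applies to them. Keeping only the terms linear in $\xi$ on its left side, and summing over $h$, gives
$$\beta^2\sum_b|J_bu_b|^2\le v\beta^{-2}\Big[(1-\beta)^{j-1}G^2+2^B\sum_{I\ne\emptyset}\mathcal N(u_I,m_{I^c})^2\Big].$$
Divide by $G$ and average over $\nu$. Using $\mathbb E_\nu G=1$ and the hypothesis on (8),
$$\sum_b\mathbb E_\nu\big[|J_bu_b|^2/G\big]\le v\beta^{-4}(1-\beta)^{j-1}+C\theta^2.$$

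Combining this with (16) and (6), the sum (15) is at most $r^2(2^{-8}+C\theta)$. Taking the square root and adding the other terms proves (9). $\square$
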